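# Pick-to-Learn Below the Compression Ratio

Claude

*Autonomous unpublished manuscript*

### Certifying the same design by replaying the algorithm

## Summary

Pick-to-Learn (P2L) attaches a distribution-free risk certificate to any data-driven design procedure. If it picks $k$ of the $N$ data points, the certificate is at least $k/N$, however safe the design is. This term is known to be unavoidable for bounds computed from the size of a compression.

This paper shows that the same design can be certified at a much lower level by rerunning P2L on slightly shortened datasets. No data are withheld from the design, and no assumption is added. At fixed confidence, the new certificate matches an upper quantile of the true risk within a factor arbitrarily close to one, down to a floor of order $\sqrt k/N$ times a logarithmic factor. We also prove that no certificate can improve the order $\sqrt k/N$, and that the gain is impossible for general preferent compression schemes.

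## 1 Introduction

A controller learned from data can be deployed in a safety-critical setting only if its probability of failure, or *risk*, has been bounded. A loose bound is costly: it can disqualify a safe design or force the collection of more data.

Pick-to-Learn [2] and its extension P2L$^+$, due to Paccagnan, Marks, Campi and Garatti [1], obtain the design and the bound from a single dataset. P2L$^+$ returns a decision $h$, the list $T$ of points picked for training, and the list $U$ of other points on which $h$ fails. The main result of [1], Theorem 2, is

$$
\mathbb P\{R(h)\le \bar\varepsilon(|T|+|U|,\delta,N)\}\ge 1-\delta. \tag{1}
$$

Here $\bar\varepsilon(N,\delta,N)=1$ and, for $k<N$, $\bar\varepsilon(k,\delta,N)$ is the solution in $[k/N,1]$ of

$$
\frac{\delta}{N}\sum_{i=k}^{N-1}\frac{\binom ik}{\binom Nk}(1-\varepsilon)^{-(N-i)}=1 .
$$

In effect, (1) counts every picked point as a failure. This can be conservative, because a point may be picked only to correct an early, poor design. In the reachability experiment of [1], the average certificate is $0.034$ and the average risk is $0.007$.

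**Certification by replay.** We leave P2L$^+$ and its output unchanged. After the design is complete, we rerun the algorithm on prefixes of the dataset and test each replay on the points that follow its prefix. The replays may return decisions unrelated to $h$, yet their test results certify $h$ itself. The method has four features.

- **Same generality.** It is valid for every synthesis algorithm, picking rule, distribution and sample size, and it can be combined with (1) by taking a minimum (Theorem 2(a)).
- **Accuracy.** If $|T|<k$ and $R(h)\le\rho$ with high probability, the certificate is at most about $\max\{\rho,\tilde O(\sqrt k/N)\}$. The user need not know $k$ or $\rho$ (Theorem 2(b)).
- **Optimal floor.** Even at zero risk, no certificate can always go below order $\min\{k,\sqrt k/\delta\}/N$ (Theorem 4(a)).
- **More than preference.** For general preferent compressions, the corresponding floor is of order $k/N$ (Theorem 4(b)).

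The gain appears when many points are picked. The constants are too large to improve the small experiments of [1]. The dependence on $1/\delta$ is polynomial, which Theorem 4(a) shows to be necessary.

### 1.1 Related work

**Compression bounds.** Inequality (1) follows from the theory of preferent, or stable, compression [3]; see also [4]. Garatti and Campi [5] reduce the margin above $k/N$ to $O(1/\sqrt N)$. They also show that a valid bound depending only on the complexity $k$ must contain the term $k/N$. Paccagnan and Tirlea [6] prove that the bound of [3] is tight. Calafiore [7] finds the exact worst-case confidence of nondecreasing complexity-based certificates for LP-type rules. These works determine what the count $k$ can certify. Our certificate uses further information from the same data and changes the leading term.

**Validation without a hold-out set.** Testing successive fits on the next observations is the progressive validation of Blum, Kalai and Langford [8], which certifies a randomly chosen intermediate fit. Guarantees for the final fit usually require algorithmic stability or a restricted hypothesis class [9]. Luo and Barber [10] show that evaluating a black-box algorithm requires many more observations than it trains on. Here the synthesis algorithm remains a black box, and the P2L loop provides the structure we need.

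**Origins of the techniques.** Lemma 1 adapts the counting argument of nondegenerate scenario theory [11] and is related to Fraser's sequential blocks [12]. Lemma 2 is an analogue of the O'Donnell–Servedio inequality for decision trees [13]. The telescoping step in the proof of Theorem 1 comes from Kac's recurrence argument [14]. The lower bound combines Talagrand's random monotone functions [15] with standard additive secret sharing.

## 2 Replay for Pick-to-Learn

Let $D=(z_1,\dots,z_N)$ be i.i.d. with unknown law $\mathbb P_z$ on $\mathcal Z$. A synthesis algorithm $L$ maps lists of points to decisions. A property $\varphi(h,z)\in\{0,1\}$ defines the risk

$$
R(h)=\mathbb P_z\{z:\varphi(h,z)=0\}.
$$

We call $z$ a *violation* for $h$ if $\varphi(h,z)=0$. For each list $T$, a total order $\le_T$ on $\mathcal Z\cup\{\mathtt{Stop}\}$ is given. All maps are taken to be measurable. If $L$ uses a random seed, the seed is fixed once for all runs.

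> **Algorithm 1: P2L$^+$ [1]**
>
> 1. Set $T=\emptyset$ and $h=h_0$.
> 2. While some point of $D\setminus T$ exceeds $\mathtt{Stop}$ in $\le_T$, append the $\le_T$-largest such point to $T$ and set $h=L(T)$.
> 3. Return $h$, $T$, and the list $U$ of violations for $h$ in $D\setminus T$.

Basic P2L is the case in which the points above $\mathtt{Stop}$ are the current violations.

To distinguish equal observations, we attach to each an independent label, uniform on $[0,1]$. Among equal observations, the one with the larger label ranks higher. Labels play no other role and do not affect the output.

The new ingredient is the following test. Its parameters are positive integers: a block length $s$, a threshold $m\le s$, and a number of replays $B$.

> **Algorithm 2: replay test $(s,m,B)$**
>
> 1. If $Bs\ge N$, fail.
> 2. For $b=1,\dots,B$, run P2L$^+$ on $z_1,\dots,z_{N-bs}$. Let $e_b$ be the number of violations for the resulting decision among the next $s$ observations.
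> 3. Let $K$ be the number of observations picked in at least one of these runs.
> 4. Pass if and only if $e_b<m$ for every $b$ and
> $$Bs\left(1+\tfrac12\sqrt{K+1}\right)+K+1\le N. \tag{2}$$

### 2.1 Probabilistic guarantees

From now on, $(h,T,U)$ denotes the output of P2L$^+$ on the *whole* dataset. Accuracy is measured against numbers $k\in\mathbb N$, $\rho\ge0$ and $\beta\in(0,1)$ satisfying

$$
1\le k\le \frac{N}{4B},\qquad \mathbb P\{|T|<k,\ R(h)\le\rho\}\ge 1-\frac{\beta}{4B}. \tag{3}
$$

Thus $k$ and $\rho$ are upper quantiles of the number of picks and of the true risk. Validity never depends on (3).

**Theorem 1.** *Fix $(s,m,B)$.*

*(a) For every instance of P2L$^+$ and every $\mathbb P_z$,*

$$
\mathbb P\{\text{the test passes and } R(h)\ge m/s\}\le 4/B .
$$

*(b) Let $\gamma\in(0,1]$. Suppose that (3) holds and*

$$
(1+\gamma)s\rho\le m,\qquad s\le \frac{\sqrt\beta\,N}{4B^{3/2}\sqrt k}. \tag{4}
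$$

*Then the test passes with probability at least $1-\frac{9}{16}\beta-Be^{-\gamma^2m/6}$.*

One test suffices when the target risk is prescribed. Otherwise, we test a grid of levels. Given $N\ge2$, $\delta\in(0,1)$ and $\gamma\in(0,1]$, set

$$
J=\left\lceil\frac{\ln N}{\ln(1+\gamma)}\right\rceil,\qquad B=\left\lceil\frac{4J}{\delta}\right\rceil,\qquad m=\left\lceil\frac{12\ln B}{\gamma^2}\right\rceil .
$$

For $j=1,\dots,J$, let $r_j=(1+\gamma)^{-j}$ and $s_j=\lceil m/r_j\rceil$. The *replay certificate* $\hat r$ is the smallest $r_j$ for which the test $(s_j,m,B)$ passes, with $\hat r=1$ if none does.

**Theorem 2.** *(a) For every instance of P2L$^+$ and every $\mathbb P_z$, we have $\mathbb P\{R(h)\le\hat r\}\ge1-\delta$. Consequently, for every $\delta_0\in(0,1)$,*

$$
\mathbb P\Big\{R(h)\le\min\big\{\bar\varepsilon(|T|+|U|,\delta_0,N),\ \hat r\big\}\Big\}\ge1-\delta_0-\delta .
$$

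*(b) If (3) holds with $\beta\ge4/B$, then, with probability at least $1-\beta$,*

$$
\hat r\le\max\left\{(1+\gamma)^3\rho,\ \ \frac{16\,mB^{3/2}}{\sqrt\beta}\cdot\frac{\sqrt k}{N}\right\}. \tag{5}
$$

The proofs are in the Appendix. We comment on the size of the gain, its source, and its cost.

**Informativeness.** For fixed $\delta,\gamma,\beta$, the second term of (5) is

$$
O\!\left((\ln N)^{3/2}\,\ln\ln N\cdot\frac{\sqrt k}{N}\right).
$$

If the risk exceeds this floor and concentrates in $[\rho/(1+\gamma),\rho]$, then $\hat r\le(1+\gamma)^4R(h)$ with high probability. Bound (1) stays above $|T|/N$ regardless of the risk. When replay brings no gain, the minimum in part (a) retains (1), at the price of splitting the confidence parameter.

**Why replay works.** One additional observation can change the decision with probability about $k/N$. However, it changes the *distribution* of the decision by only about $\sqrt k/N$ (Lemma 2). The actual run and its replays therefore form a nearly stationary sequence. In such a sequence, a first failure is unlikely to occur exactly after $B$ successes.

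**Computational complexity.** A test takes $B$ runs of P2L$^+$, which can be executed in parallel. For example, take $N=10^6$ and $(s,m,B)=(240,1,80)$. Condition (2) holds whenever $K<10^4$. If no violation is found, the test then certifies $R(h)<0.0042$ at confidence $0.95$. With $|T|=9000$, bound (1) is at least $0.009$.

## 3 An extended framework: retaining the list $U$

When the risk is much larger than $|T|/N$, most of it is already visible in $U$. Replay can then be reserved for the part of the risk that $U$ cannot reveal.

Say that a point *alters* a run if it ranks above some pick in the order used for that pick, or above $\mathtt{Stop}$ in the final order. This can be checked with one comparison per step. Let $H$ be the probability, given the data, that a new point both alters the run on $D$ and is a violation for $h$. Clearly $H\le R(h)$.

Define $\hat r^+$ in the same way as $\hat r$, except that $e_b$ counts only violations that alter replay $b$. Let

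$$
\hat p(u,n,\delta_0)=\max\big\{p\in[0,1]:\mathbb P\{\mathrm{Bin}(n,p)\le u\}\ge\delta_0\big\}
$$

be the usual test-set bound [16].

**Theorem 3.** *For every instance of P2L$^+$, every $\mathbb P_z$ and every $\delta_0\in(0,1)$,*

$$
\mathbb P\{R(h)\le \hat p(|U|,N-|T|,\delta_0)+\hat r^+\}\ge1-\delta_0-\delta .
$$

*Moreover, Theorem 2(b) holds for $\hat r^+$ with $H$ in place of $R(h)$ in (3).*

The unpicked points thus act as an ordinary test set, and $\hat r^+$ replaces the charge $|T|/N$.

## 4 Limits of certification

Fix a learning scheme. Call a possibly randomized function $\hat\varepsilon(D)$ *valid* if $\mathbb P\{R(h)\le\hat\varepsilon(D)\}\ge1-\delta$ for every $\mathbb P_z$. It may use full knowledge of the scheme and unlimited computation.

Recall that a compression $\mathsf c(D)\subseteq D$ is *preferent* if $\mathsf c(V)=\mathsf c(D)$ whenever $\mathsf c(D)\subseteq V\subseteq D$.

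**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for $0<\delta\le1/16$ and $k\ge2000$.*

*(a) For every $N\ge k$ there is an instance of P2L$^+$ with $|T|\le k$ and this property. For every valid $\hat\varepsilon$, some $\mathbb P_z$ gives $R(h)=0$ almost surely and*

$$
\mathbb P\left\{\hat\varepsilon(D)\ge \frac{c_0}{N}\min\Big\{k,\frac{\sqrt k}{\delta}\Big\}\right\}\ge\frac12 .
$$

*(b) For every sufficiently large $N$ there is a preferent compression scheme of size at most $k$ with the same property at the threshold $k/(48N)$.*

**Sharpness.** At fixed confidence, Theorem 1 certifies a zero-risk design at level $O(\sqrt k/N)$ with no logarithmic factor. This matches part (a).

The factor $1/\delta$ is also attained on the zero-risk distributions constructed in the proof of (a). There, all $e_b$ vanish, and $K<k$ with probability at least $7/8$. For $k\le N/2$, the test then passes with $m=1$, $B=\lceil4/\delta\rceil$ and $s=\lfloor N/(2B\sqrt k)\rfloor$, provided $s\ge1$.

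In general, different replays may pick different points. Theorem 1 then gives the factor $\delta^{-3/2}\ln(1/\delta)$ in place of $\delta^{-1}$. We do not close this gap.

**The role of P2L.** By part (b), the improvement cannot be derived from preference alone. It comes from the way P2L selects points through successive comparisons.

## 5 Application: data-driven reachability

### 5.1 Problem formulation

Let $z\in\mathbb R^{n_x}$ be the terminal state of a system, let $h$ be a set, and let $\varphi(h,z)=1$ when $z\in h$. To analyse the size of the certificates, suppose that the states are spread over a $d$-dimensional set, such as an attractor. Precisely, for constants $a_1,a_2>0$, every closed ball of sufficiently small radius $t$ centred in the support has probability between $a_1t^d$ and $a_2t^d$.

Fix a resolution $\eta$. Order points by their distance from $T$, with any fixed tie-break, and place those farther than $\eta$ above $\mathtt{Stop}$. The distance from the empty list is infinite. Let $L(T)$ be the union of the closed balls of radius $2\eta$ centred at the picks.

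### 5.2 Replay in action

**Corollary 1.** *Fix $\delta$, $\gamma$ and $\theta\in(0,1)$, and let $\eta=N^{-\theta/d}$. There is $c_1>0$ such that, with probability tending to one as $N\to\infty$,*

$$
\bar\varepsilon(|T|+|U|,\delta,N)\ge c_1N^{\theta-1},\qquad \hat r\le N^{\theta/2-1}(\ln N)^3 .
$$

*Proof.* The picks are more than $\eta$ apart, so the balls of radius $\eta/2$ around them are disjoint. Hence $|T|\le2^dN^\theta/a_1$.

Every point within $\eta$ of an observation belongs to $h$. Therefore $\mathbb E R(h)\le(1-a_1\eta^d)^N$, and Markov's inequality gives $\mathbb P\{R(h)>1/N\}\le N\exp(-a_1N^{1-\theta})$.

The first claim follows from $1-R(h)\le|T|\,a_2(2\eta)^d$ and $\bar\varepsilon\ge|T|/N$. For the second, apply Theorem 2(b) with $k=\lfloor2^dN^\theta/a_1\rfloor+1$, $\rho=1/N$ and $\beta=4/B$. Here $B=\Theta(\ln N)$ and $m=O(\ln\ln N)$. ∎

For $\theta=0.9$, the certificate of the same reachable set improves from order $N^{-0.1}$ to $N^{-0.55}$, up to logarithms.

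## Appendix A: The effect of one more observation

Points in Appendices A–C carry their labels. Their law $P$ has no atoms, so samples may be treated as sets.

Fix finite sets $Y_1,\dots,Y_b$ and an integer $\kappa\ge1$. Given a finite *base* $X$ disjoint from these sets, run P2L$^+$ successively on $X\cup Y_1,\dots,X\cup Y_b$. Abort the entire procedure as soon as $\kappa$ distinct points of $X$ have been picked.

The *record* $\tau(X)$ is the sequence of picks and stops performed. Let $\mathsf c(X)$ be the set of picked points of $X$. For a record $\tau$, let $t(\tau)\le\kappa$ be its number of distinct picks outside $\bigcup_iY_i$.

Let $Q(\tau)$ be the set of points that rank strictly below the picked point at each recorded pick, and below $\mathtt{Stop}$ at each recorded stop. Each comparison uses the order in force at that step. Put $q(\tau)=P(Q(\tau))$.

Finally, let $\mu_n$ be the law of the record when $X$ consists of $n$ i.i.d. points.

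**Lemma 1.** *There is a measure $\nu$, independent of $n$, with respect to which $\mu_n$ has density*

$$
f_n(\tau)=\binom{n}{t(\tau)}q(\tau)^{\,n-t(\tau)},
$$

*where $0^0=1$ and $f_n(\tau)=0$ if $t(\tau)>n$. Given the record and the indices of the picked points, the other base points are i.i.d. with law $P(\cdot\mid Q(\tau))$.*

*Proof.* For $I\subseteq X$ we claim that

$$
\mathsf c(X)=I\iff \mathsf c(I)=I\ \text{ and }\ X\setminus I\subseteq Q(\tau(I)), \tag{6}
$$

and that $\tau(X)=\tau(I)$ in this case.

Suppose $\mathsf c(X)=I$. Deleting points that are never picked changes no maximum and no stop, so $\tau(I)=\tau(X)$ by induction on the steps. The deleted points were available at every step and were not picked, so they lie in $Q(\tau(I))$.

Conversely, adding points of $Q(\tau(I))$ to the base $I$ changes no step, again by induction. This proves (6).

Let $\nu$ be the sum over $t=0,\dots,\kappa$ of the image under $\tau$ of $P^t$ restricted to $\{\mathsf c(I)=I\}$. There are $\binom nt$ choices for the indices of $I$. By (6), the only condition on the remaining $n-t$ independent points is that they lie in $Q(\tau(I))$. Both assertions follow. ∎

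**Lemma 2.** *For $n>\kappa$ and every measurable set $A$ of records,*

$$
|\mu_n(A)-\mu_{n+1}(A)|\le\frac{\sqrt\kappa}{n-\kappa}\sqrt{\mu_{n+1}(A)\big(1-\mu_{n+1}(A)\big)} .
$$

*Proof.* Since $t\le\kappa<n$, both $f_n$ and $f_{n+1}$ vanish exactly when $q=0$. For $q>0$,

$$
\frac{f_n^2}{f_{n+1}}=f_{n-1}\frac{\binom nt^2}{\binom{n+1}t\binom{n-1}t}=f_{n-1}\left(1+\frac{t}{(n+1)(n-t)}\right).
$$

Under $\mu_{n+1}$, the ratio $f_n/f_{n+1}$ has mean one. Integrating the identity and using $\int f_{n-1}\,d\nu=1$ shows that its variance is at most $\kappa/(n-\kappa)^2$.

The difference $\mu_n(A)-\mu_{n+1}(A)$ is the covariance of this ratio with $\mathbf 1_A$ under $\mu_{n+1}$. The Cauchy–Schwarz inequality concludes the proof. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1(a).** Let $\kappa$ be the largest positive integer with $Bs(1+\sqrt\kappa/2)+\kappa\le N$. If there is none, the test never passes. Otherwise, (2) is equivalent to $K<\kappa$, and

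$$
N-Bs-\kappa\ge \tfrac12Bs\sqrt\kappa. \tag{7}
$$

For the analysis only, draw $s$ further observations. Call the actual run on $D$ "run $0$", and let $e_0$ count the violations for $h$ among these observations.

For $0\le a\le b\le B$, let $G[a,b]$ be the event that $e_a,\dots,e_b<m$ and that runs $a,\dots,b$ together pick fewer than $\kappa$ observations. Let $G[1,0]$ be the sure event. The test passes exactly on $G[1,B]$.

*Step 1: near stationarity.* We show that

$$
\big|\mathbb P(G[1,b])-\mathbb P(G[0,b-1])\big|\le1/B,\qquad b=1,\dots,B. \tag{8}
$$

Each of these events involves a base $X$ of $n$ points followed by $bs$ points $y_1,\dots,y_{bs}$. For $i=0,\dots,b-1$, the algorithm is run on $X\cup\{y_1,\dots,y_{is}\}$ and tested on $y_{is+1},\dots,y_{(i+1)s}$. The only difference is that $n=N-bs$ for the first event and $n=N-bs+s$ for the second.

Condition on the $y$'s and form the record of Appendix A. If it is aborted, the event fails. Otherwise, the record determines all picks and decisions, and hence determines the event. The two conditional probabilities are therefore $\mu_{N-bs}(A)$ and $\mu_{N-bs+s}(A)$ for the same set $A$.

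Applying Lemma 2 $s$ times and then (7), their difference is at most

$$
\frac{s\sqrt\kappa}{2(N-Bs-\kappa)}\le\frac1B .
$$

Integration over the $y$'s gives (8).

*Step 2: telescoping.* Let $E=G[1,B]\cap\{e_0\ge m\}$. For each $b=0,\dots,B$,

$$
G[0,b]\subseteq G[1,b],\qquad E\subseteq G[1,b]\setminus G[0,b].
$$

Summing over $b$, regrouping, and using (8),

$$
\begin{aligned}
(B+1)\,\mathbb P(E)&\le\sum_{b=0}^B\big(\mathbb P(G[1,b])-\mathbb P(G[0,b])\big)\\
&\le1+\sum_{b=1}^B\big(\mathbb P(G[1,b])-\mathbb P(G[0,b-1])\big)\le2 .
\end{aligned}
$$

*Step 3: from $e_0$ to the risk.* Given the labelled dataset, $e_0\sim\mathrm{Bin}(s,R(h))$. A binomial variable with integer mean has that mean as its median [17]. Hence $e_0\ge m$ with conditional probability at least $1/2$ whenever $R(h)\ge m/s$. It follows that

$$
\mathbb P\big(G[1,B]\cap\{R(h)\ge m/s\}\big)\le2\,\mathbb P(E)\le4/B. \qquad ∎
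$$

**Proof of Theorem 1(b).** Conditions (3) and (4) give $Bk\le N/4$ and $Bs\sqrt{Bk}\le N/4$. In particular, $N-Bs-k\ge N/2$.

Use Appendix A with a single run, $Y_1=\emptyset$ and $\kappa=k$. Let $A$ consist of the records that are aborted or whose decision has risk above $\rho$. By (3), $\mu_N(A)\le\beta/(4B)$. For $N-Bs\le n<N$, Lemma 2 gives

$$
\mu_n(A)\le\mu_{n+1}(A)+\frac{2\sqrt k}{N}\sqrt{\mu_{n+1}(A)}\le\Big(\sqrt{\mu_{n+1}(A)}+\frac{\sqrt k}{N}\Big)^2 .
$$

Consequently, for every $b\le B$,

$$
\sqrt{\mu_{N-bs}(A)}\le\frac12\sqrt{\frac\beta B}+\frac{Bs\sqrt k}{N}\le\frac34\sqrt{\frac\beta B}.
$$

Thus, except with probability at most $9\beta/16$, every replay picks fewer than $k$ points and has risk at most $\rho$. In that case $K+1\le Bk$, so the left side of (2) is at most $N/4+N/8+N/4<N$.

Each replay is independent of its own test block. If its risk is at most $\rho$, then $e_b$ is conditionally binomial with mean at most $m/(1+\gamma)$. Chernoff's inequality bounds the conditional probability of $e_b\ge m$ by

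$$
\exp\left(-\frac{\gamma^2m}{3(1+\gamma)}\right)\le e^{-\gamma^2m/6}.
$$

A union bound over $b$ completes the proof. ∎

**Proof of Theorem 2.** Since $r_j\ge m/s_j$, Theorem 1(a) gives $\mathbb P\{R(h)>\hat r\}\le4J/B\le\delta$. Together with (1), this proves (a).

For (b), put

$$
v=\max\left\{(1+\gamma)\rho,\ \frac{4mB^{3/2}\sqrt k}{\sqrt\beta\,N}\right\}.
$$

As $(1+\gamma)^2\le4$, it suffices to show that $\hat r\le(1+\gamma)^2v$ with probability at least $1-\beta$. This is automatic if $(1+\gamma)^2v\ge1$.

Otherwise, let $j\ge1$ be the largest integer with $(1+\gamma)^{-j-1}\ge v$. Then $r_j<(1+\gamma)^2v$, and $j\le J$ because $v\ge1/N$. Since $m\gamma\ge1$,

$$
s_j\le m(1+\gamma)^j+1\le m(1+\gamma)^{j+1}\le m/v .
$$

Thus $s_j$ satisfies (4). Also, $Be^{-\gamma^2m/6}\le1/B\le\beta/4$. By Theorem 1(b), test $j$ passes with probability at least $1-\beta$. ∎

## Appendix C: Proof of Theorem 3

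The proof of Theorem 1 uses only one fact about the set of points counted by $e_b$: it is a fixed function of the record of run $b$. This remains true when we count only violations that alter the run. For run $0$, that set has probability $H$. The arguments of Appendix B therefore give $\mathbb P\{H\le\hat r^+\}\ge1-\delta$ and the accuracy claim.

Now apply Lemma 1 to the actual run, with $Y_1=\emptyset$ and $\kappa=N+1$, so that no abort occurs. Let $V$ be the set of violations for $h$, and let $p=P(V\mid Q)$, with $p=0$ if $q=0$. Up to a null set, the points that alter the run form the complement of $Q$. Hence

$$
R(h)=qp+H\le p+H .
$$

Given the record, $|U|\sim\mathrm{Bin}(N-|T|,p)$. By the definition of $\hat p$, the event $p>\hat p(|U|,N-|T|,\delta_0)$ has conditional probability at most $\delta_0$. A union bound finishes the proof. ∎

## Appendix D: Proof of Theorem 4

**A common construction.** Fix an integer $n\ge8N^2$ and $p\in(0,1]$. Let $\mathcal Z$ consist of a null point and all pairs $(x,y)$. Here $x\in[n]=\{1,\dots,n\}$ is an *index*, and $y=(y_A)$ is a bit vector indexed by the nonempty sets $A\subseteq[n]$.

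A decision $h$ is a collection of pairs with distinct indices, which form a set $S_h$. A pair $(x,y)$ is a violation for $h$ if $x\notin S_h$ and the bits in position $S_h\cup\{x\}$, taken from $y$ and from all pairs in $h$, have odd sum. The null point is never a violation.

Let $F$ be a nondecreasing $\{0,1\}$-valued function on subsets of $[n]$, with $F(\emptyset)=0$. Draw vectors $y^1,\dots,y^n$ uniformly subject to

$$
\sum_{x\in A}y^x_A=F(A)\pmod 2\qquad\text{for all nonempty }A .
$$

Let $\mathbb P_z$ give mass $p/n$ to each $(x,y^x)$ and mass $1-p$ to the null point. For a decision made of sampled points,

$$
R(h)=\frac pn\,\big|\{x\notin S_h:F(S_h\cup\{x\})=1\}\big|. \tag{9}
$$

A valid certificate remains valid after averaging over the vectors and over any random choice of $F$. Write $\mathbb P_0$ for the averaged law when $F\equiv0$. It is a mixture of zero-risk problems. It therefore suffices to show that $\mathbb P_0\{\hat\varepsilon<\epsilon\}\le1/2$ for a threshold $\epsilon$ at least as large as the one claimed.

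Let $S$ be the set of sampled indices. An index is sampled twice with probability at most $\binom N2/n\le1/16$. We use the following fact.

> $(\ast)$ Given the sequence of sampled indices and null draws, and any $F$ with $F(S)=0$, the dataset has the same conditional law as under $\mathbb P_0$.

To see this, note that different positions $A$ are independent. If $A\not\subseteq S$, at least one bit in the parity constraint is unobserved, so the observed bits are uniform whatever $F(A)$ is. If $A\subseteq S$, monotonicity gives $F(A)=0$.

**Part (a).** Take $p=k/(2N)$, $h_0=\emptyset$ and $L(T)=T$. While $|T|<k$, place above $\mathtt{Stop}$ exactly the pairs whose index does not occur in $T$. When $|T|=k$, place all points below $\mathtt{Stop}$. Complete the orders arbitrarily. Then $S_h=S$ whenever $|S|\le k$.

The number of non-null draws has mean $k/2$ and variance at most $k/2$. By Chebyshev's inequality, it is within $2\sqrt k$ of $k/2$ with probability at least $7/8$. Allowing for repeated indices, with probability at least $3/4$ we have

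$$
|S|\in[k/2-2\sqrt k,\ k/2+2\sqrt k]\subseteq[k/4,\ 3k/4].
$$

Set

$$
w=\lceil80\delta\sqrt k\rceil,\qquad d=\left\lfloor \frac{k}{8w}\right\rfloor,\qquad \epsilon=\frac{d}{192N}.
$$

Our hypotheses give $w\le5\sqrt k+1\le k/8$, so $d\ge k/(16w)$. Hence $\epsilon\ge c_0\min\{k,\sqrt k/\delta\}/N$ for an absolute $c_0>0$.

Partition the integers within $2\sqrt k$ of $k/2$ into at most $5\sqrt k/w+1$ intervals of at most $w$ integers each. Fix one interval $I$, with largest element $a$.

Mark each $d$-element subset of $[n]$ independently with probability $1-e^{-u}$, where $u=1/\big(4\binom ad\big)$. Let $F(A)=1$ if $A$ contains a marked set.

Condition on the sampled indices, with $|S|=\ell\in I$, and put $\lambda=u\binom\ell d$. Since $\ell-d\ge k/8$,

$$
1\le\frac{\binom ad}{\binom\ell d}=\prod_{i=\ell+1}^a\Big(1+\frac d{i-d}\Big)\le e^{8wd/k}\le e .
$$

Therefore $1/12\le\lambda\le1/4$, and $F(S)=0$ with probability $e^{-\lambda}\ge3/4$.

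Given $F(S)=0$, the events $F(S\cup\{x\})=1$, for $x\notin S$, depend on disjoint collections of marks and are independent. Each has probability

$$
1-\exp\Big(-\frac{\lambda d}{\ell-d+1}\Big)\ge\frac{d}{24k}.
$$

The number of these events that occur is binomial with mean at least $nd/(48k)\ge12$. By Chebyshev's inequality, it is at least half its mean with probability at least $2/3$. In view of (9), the event $\{F(S)=0,\ R(h)\ge\epsilon\}$ has conditional probability at least $1/2$.

This event depends only on $S$ and $F$. Validity and $(\ast)$ therefore give

$$
\delta\ge\tfrac12\,\mathbb P_0\{\hat\varepsilon<\epsilon,\ |S|\in I\}.
$$

Summing over the intervals,

$$
\mathbb P_0\{\hat\varepsilon<\epsilon\}\le\frac14+2\delta\Big(\frac{5\sqrt k}{w}+1\Big)\le\frac12 .
$$

**Part (b).** Let $\pi=\mathbb P\{\mathrm{Bin}(N,k/(24N))\ge k\}$ and $M=\lceil2/\pi\rceil$, so that $2\le M\pi\le3$. As $N\to\infty$, $\pi$ has a positive limit. Hence $p=Mk/(24N)\le1$ for large $N$. Take $n=8MN^2$ and split the indices into $M$ equal cells, each of mass $k/(24N)$.

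The compression selects the first cell containing at least $k$ sampled indices. It retains the $k$ smallest of them, each represented by its least sampled pair in a fixed order. If there is no such cell, it retains nothing. Deleting unretained points does not change this selection, so the compression is preferent. The decision is the compressed set.

Let $F(A)=1$ if $A$ has more than $k$ elements in some cell. Let $E$ be the event that the fullest cell contains exactly $k$ elements of $S$. On $E$ we have $F(S)=0$, while (9) gives $R(h)\ge k/(48N)$.

It remains to bound $\mathbb P(E^c)$. For multinomial counts $n_i$, Mallows' inequality [18] states that $\mathbb P\{n_i\le a_i\ \forall i\}\le\prod_i\mathbb P\{n_i\le a_i\}$. Thus all cells receive fewer than $k$ draws with probability at most $(1-\pi)^M\le e^{-2}$.

For $j\ge k$, the probability that a given cell receives $j+1$ draws is at most $1/24$ times the probability that it receives $j$. So some cell receives more than $k$ draws with probability at most $M\pi/24\le1/8$.

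Including repeated indices, $\mathbb P(E^c)\le e^{-2}+1/8+1/16<1/3$. Validity and $(\ast)$ now yield

$$
\mathbb P_0\{\hat\varepsilon<k/(48N)\}\le\delta+\tfrac13<\tfrac12 . \qquad ∎
$$
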